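# The Minimax Regret of High-dimensional Nonparametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernelized contextual bandits with a fixed number of arms and stochastic contexts whose dimension $d$ is at least a power of the horizon $T$. Iwazaki, Komiyama and Imaizumi (2025) obtained sublinear regret in this model for low-rank contexts, with exponents no smaller than $10/11$ for inner-product kernels and $6/7$ for radial kernels. We determine the minimax regret up to a constant factor. It is $\Theta(\sqrt{TD(T)})$, where $D(T)$ is an explicit function of the covariance eigenvalues and the Taylor coefficients of the kernel. This holds for every covariance of bounded norm and every polynomial relation between $d$ and $T$. It covers polynomial, Gaussian and rational quadratic kernels, and also Laplace and Matérn kernels when the trace of the covariance grows polynomially. The upper bound is attained under finite-variance noise by an algorithm without tuning parameters. The lower bound holds for each context distribution in the model separately. The optimal exponent lies in $[1/2,3/4]$ and is not monotone in the dimension. We also reduce the lenient regret from $O(d)$ to the optimal $O(1/\Delta)$.

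## 1. Introduction

In a contextual bandit problem, a learner sees a feature vector for each of $K$ arms, pulls one arm, and observes only that arm's reward. Kernel models allow the reward to depend nonlinearly on the features (Krause and Ong, 2011; Valko et al., 2013). Their usual analysis rests on the information gain, which can be linear in $T$ when there are many features.

Iwazaki, Komiyama and Imaizumi (2025), hereafter IKI, addressed this by taking random contexts with independent whitened coordinates, and kernels of the form $h(\langle x,x'\rangle/d)$ or $h(\|x-x'\|^2/d)$. Let $d\asymp T^{\tau_1}$, and let the covariance be a coordinate projection of rank $\varepsilon d$ with $\varepsilon\asymp T^{-\tau_2}$. For inner-product kernels, $\tau_1<1$ and $0<\tau_2<\tau_1/4$, their main theorem (Theorem 4.8) bounds the regret of explore-then-commit by
$$\tilde O\big(T^{\max\{\tau_1,\,1-\bar\tau/2\}}\big),\qquad \bar\tau=\min\{\tau_1/2,\ \tau_2,\ \tau_1-4\tau_2\}. \tag{1}$$
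Since $\bar\tau\le\tau_1/5$, this exponent is at least $10/11$. Their Theorem 4.9 for radial kernels has exponent at least $6/7$. They prove no lower bound, and for their other two covariance families they control only the lenient regret.

The bound (1) is not the only benchmark, because general reductions to regression give regret $\tilde O(T^{3/4})$ in any Hilbert space when rewards are bounded (Foster and Rakhlin, 2020). The question is how far below $T^{3/4}$ the randomness of the contexts allows one to go. Our contributions are as follows.

- **Estimation.** We analyze a spectral estimator whose error under any sampling rule is controlled by one statistic of the Gram matrix, its *critical dimension*. We bound this statistic without logarithmic loss for arbitrary covariances and non-Gaussian contexts.
- **Minimax regret.** We prove matching upper and lower bounds of order $\sqrt{TD(T)}$. In the setting of (1), for a non-polynomial kernel in our inner-product class, the minimax regret is
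$$\Theta\Big(T^{\frac12+\frac12\max_{k\in\{0,1,\dots\}}\min\{k(\tau_1-\tau_2),\ 1-k\tau_1\}}\Big).$$
The exponent is strictly below $3/4$ throughout the range of (1). Where (1) takes its best value $T^{10/11}$, the true rate is $T^{6/11}$. We also obtain the rates for the two families that IKI left open.
- **Lenient regret.** The same algorithm has lenient regret $O(1/\Delta)$ without knowing $\Delta$ and without a smallness condition on the covariance.

Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the results, and Section 5 concludes. Full proofs are in Appendices A and B, and Appendix C compares the rates with information-gain bounds.

### 1.1. Related work

**Kernel bandits:** Valko et al. (2013) bound the regret through an effective dimension or the information gain. Ma and Scarlett (2026) show that the information gain characterizes the minimax regret of non-contextual kernel bandits up to logarithms. It does not do so in the present model (Appendix C). Komiyama and Imaizumi (2023) study the dense high-dimensional linear model that preceded IKI.

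**Reductions to regression:** Our sampling rule is the inverse gap weighting of Abe and Long (1999) and Foster and Rakhlin (2020), run in epochs as in the FALCON algorithm of Simchi-Levi and Xu (2022). Krishnamurthy et al. (2021) and Qin and Zhang (2026) treat misspecified classes. Given an approximating class and a high-probability regression oracle, such reductions yield upper bounds with logarithmic losses. We use a version that needs only an expected-error guarantee and sets its exploration rate from the contexts.

**High-dimensional kernel regression:** Polynomial approximation of kernel matrices was developed by El Karoui (2010), Liang et al. (2020), Ghorbani et al. (2021) and Donhauser et al. (2021). Lu et al. (2023) found multiple descent and plateaus in the minimax regression rate on the sphere, and our isotropic exponents are the bandit counterpart of theirs. For Gaussian data, Wortsman and Loureiro (2025) showed that the eigenvalues of inner-product kernels are comparable to products of covariance eigenvalues; see also Rizzi et al. (2026). The same products define our $D(T)$. We work with discrete or continuous coordinates, an arbitrary eigenbasis, and both kernel families.

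**Leave-one-out prediction:** Including the query point in the design is an idea of Vovk (2001) and Azoury and Warmuth (2001). Its analysis by exchangeability follows Forster and Warmuth (2002); see also Qian and Xu (2026). We combine it with spectral truncation, whose near-optimality on ellipsoids is classical (Donoho et al., 1990).

## 2. Preliminary

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is the Euclidean norm on vectors and tensors. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order.

For a matrix or compact operator $M$ with singular values $s_1\ge s_2\ge\cdots$, padded with zeros, the **critical dimension** is
$$\mathcal D(M)=\min_{m\in\{0,1,\dots\}}\{m+s_{m+1}\}=\min_{M'}\{\operatorname{rank}M'+\|M-M'\|_{\rm op}\}.$$

### 2.2. Problem setup

There are $K\ge2$ arms. In round $t$ the learner observes $X^{(1)}(t),\dots,X^{(K)}(t)\in\Omega\subset\mathbb R^d$. These tuples are i.i.d. over rounds, with arbitrary dependence between arms. The learner pulls $I(t)$ and receives
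$$Y(t)=f^{(I(t))}\big(X^{(I(t))}(t)\big)+\xi(t).$$
The noise variables are independent of each other and of the contexts, centered, and of variance at most $\sigma^2$.

The kernel $\kappa$ is positive semidefinite with $\kappa(x,x)\le1$ on $\Omega$, and $\mathcal H$ is its RKHS. We assume $\|f^{(i)}\|_{\mathcal H}\le B$, where $B,\sigma>0$. The regret is
$$R(T)=\sum_{t\le T}r(t),\qquad r(t)=\mathbb E\Big[\max_i f^{(i)}(X^{(i)}(t))-f^{(I(t))}(X^{(I(t))}(t))\Big].$$
For a *fixed* context distribution, let $R^*(T)=\inf\sup R(T)$. The infimum is over policies, which may know this distribution. The supremum is over admissible reward functions and noise laws. As in IKI, $K$, $B$ and $\sigma$ are constants.

## 3. Inverse Gap Weighting with Spectral Truncation

Given data $(x_s,y_s)_{s\le N}$ and a query $x$, let $G$ be the kernel Gram matrix of $x_1,\dots,x_N,x$. Let $H$ be the orthogonal projection onto the eigenvectors of $G$ whose eigenvalues exceed $\mathcal D(G)$. We predict
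$$\hat f(x)=\sum_{s\le N}H_{N+1,s}\,y_s. \tag{2}$$

**Algorithm 1.** Set $\hat f_0^{(i)}=0$ and $\hat D_0=1$. Epoch $\ell=0,1,\dots$ consists of the rounds $2^\ell\le t<2^{\ell+1}$ and runs as follows.

1. Set $\gamma_\ell=(2^\ell/\hat D_\ell)^{1/2}$.
2. In each round, compute the predictions $\hat f^{(i)}_\ell(X^{(i)}(t))$. Let $\hat\imath$ be the first maximizer, and let $\hat g_i$ be the largest prediction minus that of arm $i$.
3. Pull each $i\ne\hat\imath$ with probability $p_i=1/(K+\gamma_\ell\hat g_i)$, and pull $\hat\imath$ with the remaining probability.
4. After the epoch, define $\hat f_{\ell+1}^{(i)}$ by (2) from the rounds of this epoch in which $i$ was pulled.
5. Set $\hat D_{\ell+1}=1+K^{-1}\sum_i\mathcal D(G^{(i)})$, where $G^{(i)}$ is the Gram matrix of all $2^\ell$ contexts of arm $i$ in this epoch.

The algorithm uses neither $T$, $B$, $\sigma$ nor the context distribution. Round $t$ requires $K$ eigendecompositions of size at most $t$.

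## 4. Theoretical Analysis

We first describe the model, then bound the estimation error, and then the regret.

### 4.1. Assumption and kernels

**Assumption 4.1 (Contexts).** For each arm, $X^{(i)}=(\Sigma^{(i)})^{1/2}Z^{(i)}$ with $0<\|\Sigma^{(i)}\|_{\rm op}\le1$. The coordinates of $Z^{(i)}$ are independent, centered, of unit variance, and bounded by $C_Z$.

This is the context model of IKI.

**Definition 4.2 (Classes of kernels).** The function $h$ does not depend on $d$.

1. *Inner-product class.* Here $\kappa(x,x')=h(\langle x,x'\rangle/d)$, where $h(t)=\sum_k a_kt^k$ has positive radius of convergence and $a_k\ge0$. We require $a_0>0$, and that $a_k=0$ implies $a_{k+1}=0$.
2. *RBF class.* Here $\kappa(x,x')=h(\|x-x'\|^2/d)$, where $h(t)=\int e^{-st}\mu(ds)$ for a nonzero measure $\mu$ on $(0,\infty)$. For every $k\ge0$ we require
$$t\,|h^{(k+1)}(t)|\le C_k|h^{(k)}(t)|,\qquad 0<t\le1. \tag{3}$$
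The kernel is *analytic* if $\int e^{\delta s}\mu(ds)<\infty$ for some $\delta>0$, and *rough* otherwise.

By Schoenberg's theorems (1938, 1942), these series and mixtures are the forms taken by continuous kernels that are positive definite in every dimension.

Condition (3) extends to any bounded interval by continuity. It is automatic for analytic kernels, such as the Gaussian and rational quadratic kernels. The Matérn kernel of smoothness $\nu$ is rough, with $\mu(ds)\propto s^{-\nu-1}e^{-a/s}ds$, and $\nu=1/2$ gives the Laplace kernel. On bounded intervals it satisfies
$$|h^{(k)}(t)|\asymp t^{-(k-\nu)_+}\qquad(k\ne\nu), \tag{4}$$
with a logarithmic singularity for $k=\nu$. So (3) holds for it too.

**Assumption 4.3 (Polynomial horizon).** Let $\bar d^{(i)}=\operatorname{tr}\Sigma^{(i)}$ for rough kernels and $\bar d^{(i)}=d$ otherwise. There is a constant $A\ge1$ such that $T\le(\bar d^{(i)})^A$ for all $i$.

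We call Assumptions 4.1 and 4.3, with a kernel from Definition 4.2, *the model*. Unless stated otherwise, $c,C>0$ and all implied constants depend only on $h,C_Z,A,K,B,\sigma$. In the model, we take $T$ larger than such a constant, so that $\bar d^{(i)}$ is large as well.

**Definition 4.4 (Tensor spectrum).** For a covariance $\Sigma$, put $\varepsilon=\operatorname{tr}\Sigma/d$. Let $b_k=a_k$ in the inner-product class and $b_k=|h^{(k)}(2\varepsilon)|/k!$ in the RBF class. Define
$$\Pi(\Sigma)=\bigoplus_{k\ge0}b_k\,(\Sigma/d)^{\otimes k},\qquad D(n)=\max_i\mathcal D\big(n\,\Pi(\Sigma^{(i)})\big).$$
Let $\mathcal N(\rho)$ be the maximum over $i$ of the number of eigenvalues of $\Pi(\Sigma^{(i)})$ that are at least $\rho$.

In both classes $\operatorname{tr}\Pi=\sum_kb_k\varepsilon^k=h(\varepsilon)\le1$. For inner-product kernels the last inequality follows from Jensen's inequality and $\kappa(x,x)\le1$.

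### 4.2. Estimation error analysis

Let $G_n^{(i)}$ be the Gram matrix of $n$ independent copies of $X^{(i)}$. The first result needs only the setup of Section 2.2.

**Theorem 4.5 (Estimation error).** Suppose arms are drawn for $n$ rounds from a fixed rule $p(\mathbf X)$, where $\mathbf X$ is the context tuple. Let $\hat f^{(i)}$ be the estimator (2) built from the pulls of arm $i$. For a fresh tuple $\mathbf X$,
$$\mathbb E\Big[p_i(\mathbf X)\big(\hat f^{(i)}(X^{(i)})-f^{(i)}(X^{(i)})\big)^2\Big]\le(4B^2+\sigma^2)\frac{\mathbb E\,\mathcal D(G^{(i)}_{n+1})}{n+1}.$$

Selecting arms by their contexts destroys the independence of the coordinates. The right side, however, involves only the contexts before selection, so the next theorem applies to it.

**Theorem 4.6 (Critical dimension).** In the model, $\mathbb E\,\mathcal D(G_n^{(i)})\le CD(n)$ for all $i$ and all $1\le n\le T$.

The following families are those of IKI's Example 1, without any restriction on the ratio of dimension to sample size.

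**Example 1.** All arms have covariance $\Sigma$, and $\varepsilon\in[1/d,1]$ is a parameter.

- *Case I (low rank):* $\Sigma$ is a projection of rank $\varepsilon d$.
- *Case II (approximately low rank):* $\Sigma=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$.
- *Case III (trace constraint):* $\operatorname{tr}\Sigma=\varepsilon d$.

### 4.3. Minimax regret

Put $\bar D(n)=1+K^{-1}\sum_i\mathbb E\,\mathcal D(G_n^{(i)})$.

**Theorem 4.7 (Regret for any kernel).** In the setup of Section 2.2, Algorithm 1 satisfies
$$r(t)\le C_0K(1+B^2+\sigma^2)\sqrt{\bar D(t)/t}\qquad\text{for all }t\ge1,$$
where $C_0$ is an absolute constant. Moreover $\bar D(t)\le1+2\sqrt t$, so $R(T)=O(T^{3/4})$.

Our main result is the following.

**Theorem 4.8 (Minimax regret).** For every context distribution in the model,
$$c\sqrt{TD(T)}\le R^*(T)\le C\sqrt{TD(T)}.$$
Algorithm 1 attains the upper bound. The lower bound already holds for Gaussian noise.

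*Proof sketch.* The upper bound combines Theorems 4.6 and 4.7. For the lower bound, we construct at least $cD(T)$ weighted polynomials whose random signed sum has bounded RKHS norm. This sum is typically of size $\sqrt{D(T)/T}$, and $T$ observations reveal little about its signs. Appendix B gives the full proof.

**Corollary 4.9 (Explicit exponents).** In Example 1, let $d\asymp T^{\tau_1}$ and $\varepsilon\asymp T^{-\tau_2}$, with $\tau_1>0$ and $0\le\tau_2\le\tau_1$. Take a non-polynomial kernel from the inner-product class, or an analytic RBF kernel. Then $R^*(T)\asymp T^{(1+\varphi)/2}$, where, with $k$ ranging over the nonnegative integers,
$$\varphi=\begin{cases}\max_k\min\{k(\tau_1-\tau_2),\ 1-k\tau_1\}&\text{in Case I},\\ \max_k\min\{k\tau_1,\ 1-k(\tau_1+\tau_2)\}&\text{in Case II},\\ \max_k\min\{k\tau_1,\ 1-k\tau_1,\ (1-k\tau_2)/2\}&\text{for the worst }\Sigma\text{ in Case III}.\end{cases}$$
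For a Matérn kernel with non-integer $\nu$, in Case I with $\tau_2<\tau_1$,
$$\varphi=\max_k\min\{k(\tau_1-\tau_2),\ 1-k\tau_1+\tau_2(k-\nu)_+\}.$$

The table compares exponents for inner-product kernels in Case I.

| $(\tau_1,\tau_2)$ | Exponent in (1) | Minimax exponent |
|---|---|---|
| $(10/11,\ 2/11)$ | $10/11$ | $6/11$ |
| $(1/2,\ 1/10)$ | $19/20$ | $7/10$ |
| $(1/3,\ 1/15)$ | $29/30$ | $2/3$ |
| $(1/4,\ 0)$ | not covered | $3/4$ |
| $(1/3,\ 0)$ | not covered | $2/3$ |
| $(1/2,\ 0)$ | not covered | $3/4$ |
| $(1,\ 0)$ | not covered | $1/2$ |

The oscillation in the last four rows reflects two competing effects. The degree-$k$ part of a reward has about $d^k$ parameters, so learning it costs $\sqrt{d^kT}$. The RKHS constraint limits its size to about $d^{-k/2}$, so ignoring it costs $Td^{-k/2}$. The learner pays the smaller cost for each degree, and the most expensive degree determines the rate.

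**Remark 4.10 (Scope).** We do not claim optimal dependence on $K$, $B$ or $\sigma$. IKI define their kernel classes by conditions on the first derivatives of $h$, and Definition 4.2 is more specific. Theorem 4.7 applies to every positive definite kernel in their classes, while the matching bounds are proved under Definition 4.2.

### 4.4. Lenient regret

Following IKI, let $R_\Delta(T)=\sum_{t\le T}(r(t)-\Delta)_+$. They prove $R_\Delta(T)=O(d)$ for fixed $\Delta$ and sufficiently small $\varepsilon$.

**Theorem 4.11 (Lenient regret).** In the model, Algorithm 1 satisfies $R_\Delta(T)\le C\mathcal N(c\Delta^2)/\Delta$ simultaneously for all $\Delta>0$. For $\Delta\ge1/T$, every policy has worst-case lenient regret at least
$$c\min\{T\Delta,\ \mathcal N(C\Delta^2)/\Delta\}.$$
In particular, the minimax lenient regret is $\Theta(1/\Delta)$ whenever $C\min\{T,\min_i\bar d^{(i)}\}^{-1/2}\le\Delta\le c$.

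## 5. Conclusion

The minimax regret of the high-dimensional kernel model is determined, up to constants, by the critical dimension of the tensor spectrum. One algorithm attains it for all covariances without knowing them. The optimal dependence on the number of arms, the low-noise regime, and horizons superpolynomial in $d$ are not settled here.

## Appendix A. Details of the Estimation Error Analysis

### A.1. Tools

We use the following properties of $\mathcal D$.

- **(D1)** $\mathcal D(M+M')\le\mathcal D(M)+\mathcal D(M')$, and $\mathcal D(UMU')\le\max\{1,\|U\|_{\rm op}\|U'\|_{\rm op}\}\mathcal D(M)$.
- **(D2)** If $0\preceq M\preceq M'$, then $\mathcal D(M)\le\mathcal D(M')$ and $\mathcal D(M)\le2\sqrt{\operatorname{tr}M}$.
- **(D3)** Let $D=\mathcal D(M)$. At most $D$ singular values exceed $D$, and more than $D/2$ of them are at least $D/2$.

Property (D1) follows from the rank formula. For (D2), use monotonicity of eigenvalues and take $m=\lfloor\sqrt{\operatorname{tr}M}\rfloor$. For (D3), take the minimizing $m$ and then $m=\lfloor D/2\rfloor$.

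We write $\operatorname{Gram}(\psi)=[\langle\psi_s,\psi_t\rangle]_{s,t\le n}$. This matrix has the same nonzero eigenvalues as $\sum_s\psi_s\psi_s^\top$.

We also use four published results. In (P1) and (P2), the random vectors have coordinates as in Assumption 4.1, and $M$ is deterministic.

- **(P1)** The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P(|Z^\top MZ-\operatorname{tr}M|>x)\le2\exp\big(-c\min\{x^2/\|M\|_F^2,\ x/\|M\|_{\rm op}\}\big).$$
- **(P2)** For i.i.d. $Z_1,\dots,Z_n$, we have $\mathbb E\|\operatorname{Gram}(MZ)\|_{\rm op}\le C(n\|M\|^2_{\rm op}+\|M\|_F^2)$ (Vershynin, 2018, Theorem 9.2.4).
- **(P3)** For any i.i.d. vectors $\psi_1,\dots,\psi_n$, Rudelson's inequality (Vershynin, 2012, Theorem 5.48) gives
$$\mathbb E\|\operatorname{Gram}(\psi)\|_{\rm op}\le Cn\|\mathbb E\psi_1\psi_1^\top\|_{\rm op}+C\log(2n)\,\mathbb E\max_s\|\psi_s\|^2.$$
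- **(P4)** For a set $S$ in a product probability space, let $q_S(x)=\min_{y,y'\in S}|\{s:x_s\notin\{y_s,y'_s\}\}|$. Then $\mathbb E\,2^{q_S}\le\mathbb P(S)^{-2}$ (Talagrand, 1995, Theorem 3.1.1).

### A.2. Proof of Theorem 4.5

Add a fictitious round $n+1$ with context $\mathbf X$ and an arm drawn from $p(\mathbf X)$. Let $S\subset[n+1]$ be the set of rounds in which $i$ is pulled. Let $G$ be the Gram matrix of the contexts of arm $i$ in these rounds, $H$ its projection as in (2), and $F$ the vector of values of $f^{(i)}$ at these contexts. For $s\in S$, put
$$z_s=((I-H)F)_s+H_{ss}F_s.$$
If $n+1\in S$, the prediction error is $-z_{n+1}+\sum_{s\in S,\,s\le n}H_{n+1,s}\xi(s)$. Since $H^2=H$, its second moment given all contexts and arms is at most $z_{n+1}^2+\sigma^2H_{n+1,n+1}$.

The context–arm pairs are exchangeable, and $H$ is equivariant under permutations. Hence the quantity to be bounded is at most
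$$\frac1{n+1}\,\mathbb E\sum_{s\in S}(z_s^2+\sigma^2H_{ss}).$$
The reproducing property gives $FF^\top\preceq B^2G$. Therefore $\|(I-H)F\|^2\le B^2\mathcal D(G)$ and $|F_s|\le B$. By (D3), $\sum_sH_{ss}^2\le\operatorname{tr}H\le\mathcal D(G)$. So the sum is at most $(4B^2+\sigma^2)\mathcal D(G)$. Finally, $G$ is a principal submatrix of $G^{(i)}_{n+1}$, and (D1) gives $\mathcal D(G)\le\mathcal D(G^{(i)}_{n+1})$. ∎

### A.3. Normalization

Fix an arm and drop its index. Put
$$V=X/\sqrt{\bar d},\qquad \Lambda=\Sigma/\bar d,\qquad \beta_k=b_k(\bar d/d)^k,\qquad L=\lceil4A\rceil.$$
Then $\operatorname{tr}\Lambda\le1$ and $\|\Lambda\|_{\rm op}\le1/\bar d$. Also $\Pi=\bigoplus_k\Pi_k$ with $\Pi_k=\beta_k\Lambda^{\otimes k}$. We have
$$c\le\beta_0\le1,\qquad\beta_k\le C^k\ \ (k\ge0),\qquad\beta_k\le C\beta_l\ \ (l\le k\le L). \tag{5}$$
For inner-product kernels this is immediate. For analytic RBF kernels, $0<|h^{(k)}(2)|/k!\le\beta_k\le|h^{(k)}(0)|/k!\le C^k$. For rough kernels, $\beta_k=b_k\varepsilon^k\le1$ and $\beta_0\ge h(2)$, and the last claim follows from (3).

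Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda$, with orthonormal eigenvectors $u_j$. For $\mathbf j=(j_1,\dots,j_k)$, the tensor $u_{\mathbf j}=u_{j_1}\otimes\dots\otimes u_{j_k}$ is an eigenvector of $\Pi$ with eigenvalue
$$\pi_{\mathbf j}=\beta_k\lambda_{j_1}\cdots\lambda_{j_k}\le(C/\bar d)^k\le\bar d^{-k/2}. \tag{6}$$
By Hoeffding's inequality, each fixed moment of $\eta_j=\langle u_j,Z\rangle$ is bounded by a constant. By Minkowski's inequality, the same holds for $\|V\|^2=\sum_j\lambda_j\eta_j^2$.

### A.4. Proof of Theorem 4.6

Let $D=\mathcal D(n\Pi)$ and $\rho=D/n$. By (5), $D\ge\min\{1,n\beta_0\}\ge c$.

**Step 1: reduction to monomial kernels.** Put $\zeta_s=\|V_s\|^2-\operatorname{tr}\Lambda$. Let $\mathcal E$ be the event that $|\zeta_s|\le\bar d^{-1/4}$ for all $s$ and $|\langle V_s,V_t\rangle|\le\bar d^{-1/4}$ for all $s\ne t$. Apply (P1) to $Z_s$ and to $(Z_s,Z_t)$. Since $\|\Lambda\|_F^2\le1/\bar d$,
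$$\mathbb P(\mathcal E^c)\le2n^2e^{-c\sqrt{\bar d}}\le1/n.$$
As $\mathcal D(G_n)\le n$, the event $\mathcal E^c$ contributes at most $1$ to the expectation.

Let $y_{st}=\langle V_s,V_t\rangle$ in the inner-product class. In the RBF class let $y_{st}=2\langle V_s,V_t\rangle-\zeta_s-\zeta_t$, so that $\|X_s-X_t\|^2/d=2\varepsilon-(\bar d/d)y_{st}$. On $\mathcal E$, for $s\ne t$, we have $|y_{st}|\le4\bar d^{-1/4}$. By (5) and the choice of $L$,
$$\kappa(X_s,X_t)=\sum_{k\ge0}\beta_ky_{st}^k=\sum_{k\le L}\beta_ky_{st}^k+O(1/n).$$
In the RBF class, the series is obtained by expanding the exponential under $\mu$. On the diagonal, both the kernel and the truncated sum are $O(1)$. Thus $G_n$ differs from the truncated matrix by $O(1)$ in operator norm.

Let $\Gamma_j=[\langle V_s,V_t\rangle^j]_{s,t}$. The truncated matrix is a combination, with bounded coefficients, of boundedly many matrices $\beta_k\operatorname{diag}(\zeta)^a\,\Gamma_j\operatorname{diag}(\zeta)^b$ with $j\le k\le L$. By (D1) and (5),
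$$\mathcal D(G_n)\le C+C\sum_{k\le L}\mathcal D(\beta_k\Gamma_k)\qquad\text{on }\mathcal E. \tag{7}$$

**Step 2: Appell features.** We use the classical Appell polynomials (see Avram and Taqqu, 1987). Define symmetric tensors $\mathcal A_l(z)$ by
$$\frac{e^{\langle\theta,z\rangle}}{\mathbb Ee^{\langle\theta,Z\rangle}}=\sum_{l\ge0}\frac{\langle\mathcal A_l(z),\theta^{\otimes l}\rangle}{l!}.$$
The left side factorizes over coordinates, and each factor has mean one at $z=Z$. So the entry $(i_1,\dots,i_l)$ of $\mathcal A_l(Z)$ is a product of centered functions of $Z_i$, one for each distinct index $i$ in the tuple. For $l\le L$ these functions are bounded by a constant. Entries with different index sets are therefore orthogonal, and at most $l^l$ entries share an index set. Hence
$$\mathbb E\langle M,\mathcal A_l(Z)\rangle^2\le C\|M\|^2\qquad(l\le L). \tag{8}$$

Multiplying the generating function by its denominator gives
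$$Z^{\otimes k}=\sum_{l\le k}\binom kl\operatorname{Sym}\big(\mathcal A_l(Z)\otimes\mathbb EZ^{\otimes(k-l)}\big), \tag{9}$$
where $\operatorname{Sym}$ is the orthogonal projection onto symmetric tensors. Pairing (9) with $u_{\mathbf j}$ yields
$$\prod_{a\le k}\eta_{j_a}=\sum_{S\subset[k]}\langle\mathcal A_{|S|}(Z),u_{\mathbf j_S}\rangle\ \mathbb E\prod_{a\notin S}\eta_{j_a}.$$
Induction on $k\le L$ then gives
$$|\langle\mathcal A_k(Z),u_{\mathbf j}\rangle|\le C\prod_{a\le k}(1+|\eta_{j_a}|). \tag{10}$$

Set $\psi^l=\Pi_l^{1/2}\mathcal A_l(Z)$. By (8) and (10),
$$\mathbb E\,\psi^l(\psi^l)^\top\preceq C\Pi_l,\qquad\|\psi^l\|^2\le C(1+\|V\|^2)^l. \tag{11}$$
Apply $\Pi_k^{1/2}$ to (9), and use (5) together with $\|\mathbb EV^{\otimes j}\|\le\mathbb E\|V\|^j\le C$. For every $x\in\mathbb R^n$ we obtain
$$\beta_k\Big\|\sum_sx_sV_s^{\otimes k}\Big\|^2\le C\sum_{l\le k}\Big\|\sum_sx_s\psi_s^l\Big\|^2.$$
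This says $\beta_k\Gamma_k\preceq C\sum_{l\le k}\operatorname{Gram}(\psi^l)$. By (7), it remains to show
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathcal D(\operatorname{Gram}(\psi^l))\big]\le CD\qquad(l\le L). \tag{12}$$

**Step 3: three groups of eigenvectors.** For $l=0$ the matrix has rank one, so let $l\ge1$. Put $J=\{j:\beta_1\lambda_j>\rho\}$. By (D3), $|J|\le D$. Split the tuples $\mathbf j\in[d]^l$ into three groups:

1. those with $\pi_{\mathbf j}>\rho$;
2. those with $\pi_{\mathbf j}\le\rho$ and some entry in $J$;
3. those with $\pi_{\mathbf j}\le\rho$ and no entry in $J$.

Let $Q_1,Q_2,Q_3$ project onto the spans of the corresponding $u_{\mathbf j}$. Then $\operatorname{Gram}(\psi^l)=\sum_a\operatorname{Gram}(Q_a\psi^l)$.

*First group.* The rank is at most $D$, by (D3).

*Second group.* Here $\operatorname{tr}(Q_2\Pi_l)\le l\beta_l\sum_{j\in J}\lambda_j\le CD/\bar d$. By (10) and Minkowski's inequality, $\|Q_2\psi^l\|^2$ has $L^{2A}$ norm at most $CD/\bar d$. Therefore
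$$\mathbb E\max_s\|Q_2\psi^l_s\|^2\le Cn^{1/(2A)}D/\bar d\le CD/\sqrt{\bar d}.$$
By (P3) and (11), the expected operator norm is at most $Cn\rho+CD\log(2n)/\sqrt{\bar d}\le CD$.

*Third group, $l=1$.* Here $\mathcal A_1(Z)=Z$. By (P2), the expected operator norm is at most $C(n\rho+1)\le CD$.

*Third group, $l\ge2$.* On $\mathcal E$, the diagonal entries are bounded by a constant, by (11). The expected Frobenius norm of the off-diagonal part is at most
$$n\big\|\mathbb E\,Q_3\psi^l(Q_3\psi^l)^\top\big\|_F\le Cn\beta_l\Big(\sum_{j\notin J}\lambda_j^2\Big)^{l/2}\le Cn\beta_1\sum_{j\notin J}\lambda_j^2\le Cn\rho=CD.$$
We used (5) and $\sum_j\lambda_j^2\le\operatorname{tr}\Lambda\le1$.

Since $\mathcal D$ is at most the rank and at most the operator norm, (D1) gives (12). ∎

## Appendix B. Proofs

### B.1. Proof of Theorem 4.7

Constants in this subsection are absolute. By (D1) and (D2), applied to sums of rank-one operators on $\mathcal H$, the function $\bar D$ is nondecreasing and satisfies
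$$\bar D(1)\le2,\qquad\bar D(2n)\le2\bar D(n),\qquad\bar D(n)\le1+2\sqrt n.$$
Put $\alpha_\ell=(\bar D(2^\ell)/2^\ell)^{1/2}$.

**Step 1: the exploration rate.** We claim that
$$\mathbb E\gamma_\ell^{-1}\le\alpha_\ell,\qquad\mathbb E\gamma_\ell\le C/\alpha_\ell. \tag{13}$$
This is clear for $\ell=0$. For $\ell\ge1$ we have $\mathbb E\hat D_\ell=\bar D(2^{\ell-1})$, so the first bound is Jensen's inequality.

For the second bound, regard $U=\hat D_\ell-1$ as a function of the independent context tuples of the previous epoch. Let $\bar U=\mathbb EU$ and $S=\{U\le\bar U/4\}$. Given a sample $x$ and $y,y'\in S$, split the rounds into those where $x$ agrees with $y$, the remaining ones where it agrees with $y'$, and the rest. Then (D1) and (D2) give $U\le\bar U/2+q_S$.

By Jensen's inequality and (P4), $2^{\bar U/2}\le\mathbb P(S)^{-2}$. Consequently
$$\mathbb E(1+U)^{-1/2}\le(1+\bar U/4)^{-1/2}+2^{-\bar U/4}\le C(1+\bar U)^{-1/2}.$$
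Since $1+\bar U\ge\bar D(2^\ell)/2$, this proves (13).

**Step 2: a pointwise recursion.** This step is a pointwise form of the induction of Simchi-Levi and Xu (2022). Take a context tuple independent of the whole run. At this tuple, let $g_i$ be the true gap of arm $i$. Let $e_{\ell,i}$, $\hat g_{\ell,i}$ and $p_{\ell,i}$ be its prediction error, estimated gap and probability in epoch $\ell$. Define
$$M_\ell=\max_i\big(|e_{\ell,i}|-g_i/2\big)\ge0.$$
Let $i^*$ be an optimal arm. Then
$$\hat g_{\ell,i}\le g_i-g_{\hat\imath}+|e_{\ell,i}|+|e_{\ell,\hat\imath}|,\qquad g_i\le\hat g_{\ell,i}+|e_{\ell,i}|+|e_{\ell,i^*}|.$$
Substituting $|e_{\ell,j}|\le M_\ell+g_j/2$ gives
$$\hat g_{\ell,i}\le\tfrac32g_i+2M_\ell,\qquad g_i\le2\hat g_{\ell,i}+4M_\ell. \tag{14}$$

Because $p_{\ell,\hat\imath}\ge1/K$, every arm satisfies $1/p_{\ell,i}\le K+\gamma_\ell\hat g_{\ell,i}$. By the AM–GM inequality and (14),
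$$|e_{\ell+1,i}|\le2\gamma_\ell p_{\ell,i}e_{\ell+1,i}^2+\frac1{8\gamma_\ell p_{\ell,i}}\le2\gamma_\ell p_{\ell,i}e_{\ell+1,i}^2+\frac K{8\gamma_\ell}+\frac3{16}g_i+\frac{M_\ell}4.$$
Thus
$$M_{\ell+1}\le\frac{M_\ell}4+\frac K{8\gamma_\ell}+2\gamma_\ell\sum_ip_{\ell,i}e_{\ell+1,i}^2. \tag{15}$$

**Step 3: expectations.** Given the history before epoch $\ell$, both $\gamma_\ell$ and the sampling rule are fixed. Theorem 4.5 bounds the conditional mean of the sum in (15) by $2K(4B^2+\sigma^2)\alpha_\ell^2$. With (13), this gives
$$\mathbb EM_{\ell+1}\le\tfrac14\mathbb EM_\ell+Q\alpha_\ell,\qquad Q=CK(1+B^2+\sigma^2).$$
We have $M_0\le B\le Q\alpha_0$ and $\alpha_\ell\le\sqrt2\,\alpha_{\ell+1}$. By induction, $\mathbb EM_\ell\le3Q\alpha_\ell$.

Finally, $\sum_ip_{\ell,i}\hat g_{\ell,i}\le K/\gamma_\ell$. For $t$ in epoch $\ell$, (13) and (14) give
$$r(t)\le2K\,\mathbb E\gamma_\ell^{-1}+4\,\mathbb EM_\ell\le CQ\alpha_\ell\le CQ\sqrt{2\bar D(t)/t}.\qquad∎$$

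### B.2. Hard reward functions

Some polynomial directions may be invisible in the data. For example, $Z_1^2-Z_2^2$ vanishes on Rademacher contexts. The next lemma shows that a constant fraction of the directions always survives, whatever the eigenbasis of $\Sigma$.

**Lemma B.1.** In the model, let $\rho\ge T^{-2}$ and $\mathcal N(\rho)\ge1$. Let $X$ be the context of an arm attaining $\mathcal N(\rho)$. There are $m\ge c\mathcal N(\rho)$ functions $\phi_1,\dots,\phi_m\in\mathcal H$ such that, for every $\theta\in\mathbb R^m$ and $f_\theta=\sum_j\theta_j\phi_j$,
$$\|f_\theta\|_{\mathcal H}^2\le\frac{C\|\theta\|^2}\rho,\qquad\mathbb Ef_\theta(X)^2\le C\|\theta\|^2,\qquad\mathbb E\Big(\sum_j\phi_j(X)^2\Big)^{1/2}\ge c\sqrt m. \tag{16}$$

*Proof.* We use the notation of Appendix A.3.

**Step 1: a set of tuples with long fibers.** By (6), every tuple with $\pi_{\mathbf j}\ge\rho$ has length at most $L$. Let $J_0=4L^2L!$, and delete from each such tuple all entries smaller than $J_0$. By (5) and $\lambda_j\le1$, the shortened tuple has eigenvalue at least $c\rho$. Each shortened tuple has boundedly many preimages.

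Hence, for some $l\le L$, there are at least $c\mathcal N(\rho)$ tuples of length $l$ with all entries at least $J_0$ and eigenvalue at least $c\rho$. Let $\mathcal T\subset[d]^l$ be the coordinatewise downward closure of the set of all such tuples. It has the following properties.

- It is invariant under permutations, and $|\mathcal T|\ge c\mathcal N(\rho)$.
- Every $\mathbf j\in\mathcal T$ has $\pi_{\mathbf j}\ge c\rho$.
- Every nonempty fiber, obtained by fixing all coordinates but one, has at least $J_0$ elements.

When $l=0$, the set $\mathcal T$ consists of the empty tuple.

**Step 2: discarding repeated coordinates.** Let $W=\operatorname{span}\{u_{\mathbf j}:\mathbf j\in\mathcal T\}$. Its subspace $W_{\rm sym}$ of symmetric tensors has dimension at least $|\mathcal T|/l!$. Let $P$ project onto the standard-basis entries that have a repeated index. Then
$$\sum_{\mathbf j\in\mathcal T}\|Pu_{\mathbf j}\|^2\le\sum_{a<b}\sum_{\mathbf j\in\mathcal T}\sum_{i\le d}(u_{j_a})_i^2(u_{j_b})_i^2\le\frac{l^2|\mathcal T|}{J_0}\le\frac{|\mathcal T|}{4\,l!}.$$
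For the middle inequality, each fiber in direction $b$ contributes at most $1$, because $\sum_j(u_j)_i^2=1$. There are at most $|\mathcal T|/J_0$ such fibers.

The compression of $P$ to $W_{\rm sym}$ therefore has at most $|\mathcal T|/(2\,l!)$ eigenvalues above $1/2$. So there is a subspace $W'\subset W_{\rm sym}$ of dimension $m\ge|\mathcal T|/(2\,l!)$ on which $\|PN\|^2\le\|N\|^2/2$.

For $N\in W'$ and distinct $i_1,\dots,i_l$, independence gives $\mathbb E[\langle N,Z^{\otimes l}\rangle Z_{i_1}\cdots Z_{i_l}]=l!\,N_{i_1\dots i_l}$. Multilinear monomials are orthonormal, so Bessel's inequality yields
$$\mathbb E\langle N,Z^{\otimes l}\rangle^2\ge l!\,\|(I-P)N\|^2\ge\|N\|^2/2.$$
Choose a basis $N_1,\dots,N_m$ of $W'$ for which the polynomials $\langle N_j,Z^{\otimes l}\rangle$ are orthonormal in $L^2$. Then $\|\sum_j\theta_jN_j\|^2\le2\|\theta\|^2$ for all $\theta$. Projecting $Z^{\otimes l}$ onto $W$ gives
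$$\Psi:=\sum_j\langle N_j,Z^{\otimes l}\rangle^2\le2\sum_{\mathbf j\in\mathcal T}\prod_a\eta_{j_a}^2.$$
Thus $\mathbb E\Psi=m$ and $\mathbb E\Psi^2\le C|\mathcal T|^2\le Cm^2$. By the Paley–Zygmund inequality,
$$\mathbb P(\Psi\ge m/2)\ge c_1>0. \tag{17}$$

**Step 3: embedding in the RKHS.** We find a weight $w$ with $0\le w\le C$ and $\mathbb P(w(X)\ge c)\ge1-c_1/2$, such that
$$\kappa(x,x')-\beta_l\,w(x)w(x')\big(\langle x,x'\rangle/\bar d\big)^l\quad\text{is positive semidefinite.} \tag{18}$$
For inner-product kernels, take $w=1$.

For RBF kernels, let $g(t)=|h^{(l)}(t)|=\int s^le^{-st}\mu(ds)$ and $q(x)=\|x\|^2/d$. Set
$$w(x)=g(q(x)+\varepsilon)/g(2\varepsilon).$$
In the Gaussian mixture for $\kappa$, expand $e^{2s\langle x,x'\rangle/d}$ and keep only the term of degree $l$. For any finite family of points $x_t$ and reals $v_t$,
$$\sum_{t,t'}v_tv_{t'}\kappa(x_t,x_{t'})\ge\frac{2^l}{l!\,d^l}\int\Big\|\sum_tv_te^{-sq(x_t)}x_t^{\otimes l}\Big\|^2s^l\mu(ds)\ge\frac{2^lg(2\varepsilon)}{l!\,d^l}\Big\|\sum_tv_tw(x_t)x_t^{\otimes l}\Big\|^2.$$
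The last step is the Cauchy–Schwarz inequality against $e^{-s\varepsilon}$ under $s^l\mu(ds)$. Since $g(2\varepsilon)/(l!\,d^l)=\beta_l/\bar d^{\,l}$, this proves (18).

By (3), $0\le-(\log g)'(t)\le C/t$ on bounded intervals. Hence $w\le g(\varepsilon)/g(2\varepsilon)\le C$, and $w\ge c$ whenever $q\le2\varepsilon/c_1$. By Markov's inequality, the latter event has probability at least $1-c_1/2$.

Now define
$$\phi_j(x)=\Big\langle\Pi_l^{-1/2}N_j,\ \sqrt{\beta_l}\,w(x)\big(x/\sqrt{\bar d}\big)^{\otimes l}\Big\rangle,$$
where the inverse is taken on $W$. Then $\phi_j(X)=w(X)\langle N_j,Z^{\otimes l}\rangle$.

Aronszajn's inclusion theorem (1950) states that if $\kappa(x,x')-\langle\Phi(x),\Phi(x')\rangle$ is positive semidefinite, then $\|\langle M,\Phi(\cdot)\rangle\|_{\mathcal H}\le\|M\|$. Since $\Pi_l\succeq c\rho I$ on $W$, (18) gives the first bound in (16). The second follows from $w\le C$ and orthonormality. The third follows from (17), because $w^2\Psi\ge cm$ with probability at least $c_1/2$. ∎

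**Lemma B.2.** In the model, let $\rho\ge T^{-2}$ and $1\le n\le T$, and let the noise be $N(0,\sigma^2)$. There is a prior on admissible reward functions such that, for every policy and every $t\le n$, the prior mean of $r(t)$ is at least
$$c_*\sqrt{\min\{\mathcal N(\rho)/n,\ \rho\}},$$
where $c_*\in(0,1]$ is a constant.

*Proof.* We use Assouad's method. Assume $\mathcal N(\rho)\ge1$, and take the arm $i$ and the functions of Lemma B.1. Let $\chi$ be uniform on $\{\pm1\}^m$, and let
$$\delta^2=c_2\min\{1/n,\ \rho/m\}.$$
Give arm $i$ the reward $f_{\delta\chi}$ and give all other arms reward zero. By (16), these rewards are admissible when $c_2$ is small. Writing $X=X^{(i)}(t)$, the mean regret in round $t$ is
$$\mathbb E\big[f_{\delta\chi}(X)_+\big]-\mathbb E\big[f_{\delta\chi}(X)\mathbf 1\{I(t)=i\}\big].$$
By symmetry, Khintchine's inequality and (16), the first term is at least $c\delta\sqrt m$.

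Let $\bar\chi$ be the posterior mean of $\chi$ given the history before round $t$. The current contexts and the policy's randomization carry no further information about $\chi$. By (16), the second term is at most
$$\mathbb E|f_{\delta\bar\chi}(X)|\le C\delta(\mathbb E\|\bar\chi\|^2)^{1/2}.$$

Consider two sign vectors that differ only in coordinate $j$. By the chain rule, the KL divergence between their laws of the history is at most $2n\delta^2\,\mathbb E\phi_j(X)^2/\sigma^2\le Cc_2$. Moreover, $\mathbb E|\bar\chi_j|$ equals the total variation distance between the laws of the history given $\chi_j=1$ and given $\chi_j=-1$. Convexity and Pinsker's inequality give $\mathbb E\bar\chi_j^2\le\mathbb E|\bar\chi_j|\le C\sqrt{c_2}$.

So the second term is at most $Cc_2^{1/4}\delta\sqrt m$. Choose $c_2$ small, and use $m\ge c\mathcal N(\rho)$. ∎

### B.3. Proof of Theorem 4.8

Theorems 4.6 and 4.7, together with $D(t)\ge c$, give
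$$r(t)\le C_1\sqrt{D(t)/t}\qquad(t\le T). \tag{19}$$
Since $D$ is nondecreasing, summing proves the upper bound.

For the lower bound, take $\rho=D(T)/(2T)$, which is at least $T^{-2}$ for large $T$. By (D3), $\mathcal N(\rho)\ge D(T)/2$. Lemma B.2 with $n=T$ gives $R^*(T)\ge c_*\sqrt{TD(T)/2}$. ∎

### B.4. Proof of Corollary 4.9

Assumption 4.3 holds with any $A>\max\{1,1/\tau_1\}$, or with $A>\max\{1,1/(\tau_1-\tau_2)\}$ in the Matérn case. By (D1) and (6),
$$D(T)\asymp\max_{k\le L}\mathcal D(T\Pi_k).$$
The terms with $k>L$ in the stated formulas are negative, so they do not affect the maxima. We use $\mathcal D(aI_m)=\min\{m,a\}$. Except in the Matérn case, $b_k\asymp1$ for $k\le L$.

*Case I.* The block $\Pi_k$ has eigenvalue $b_kd^{-k}$ with multiplicity $(\varepsilon d)^k$. So $\mathcal D(T\Pi_k)=\min\{(\varepsilon d)^k,Tb_kd^{-k}\}$. For Matérn kernels, substitute $b_k\asymp\varepsilon^{-(k-\nu)_+}$ from (4).

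*Case II.* For $j\le k$, the block $\Pi_k$ has eigenvalue $b_kd^{-k}\varepsilon^j$ with multiplicity $\binom kj(d-1)^j$. This eigenspace contributes order $\min\{d^j,Td^{-k}\varepsilon^j\}$. For fixed $j$, this is largest at $k=j$.

*Case III.* The rank, norm and trace bounds give
$$\mathcal D(T\Pi_k)\le C\min\{d^k,\ Td^{-k},\ \sqrt{T\varepsilon^k}\}.$$
Conversely, fix $k\ge1$. Let $\Sigma$ have $r$ nonzero eigenvalues, all equal to $\varepsilon d/r$, where $\varepsilon d\le r\le d$. Then $\mathcal D(T\Pi_k)\asymp\min\{r^k,T\varepsilon^kr^{-k}\}$. Take the point of $[\varepsilon d,d]$ nearest to $(T\varepsilon^k)^{1/(2k)}$ and round it up to an integer $r$. This attains the displayed bound up to a constant. ∎

### B.5. Proof of Theorem 4.11

For every $\rho>0$ we have $D(t)\le\mathcal N(\rho)+t\rho$. Take $\rho=\Delta^2/(4C_1^2)$. By (19),
$$r(t)-\Delta\le C_1\sqrt{\mathcal N(\rho)/t}-\Delta/2.$$
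The right side is positive only for $t<4C_1^2\mathcal N(\rho)/\Delta^2$. Summing over these rounds gives $R_\Delta(T)\le4C_1^2\mathcal N(\rho)/\Delta$.

For the lower bound, take $\rho=4\Delta^2/c_*^2\ge T^{-2}$. We may assume $\mathcal N(\rho)\ge1$, which forces $\rho\le1$. Apply Lemma B.2 with $n=\min\{T,\lfloor\mathcal N(\rho)/\rho\rfloor\}$. Each of the first $n$ rounds has prior mean regret at least $2\Delta$. So the prior mean of $R_\Delta(T)$ is at least $n\Delta$, as required.

In the last stated range of $\Delta$, (5) and (6) show that both eigenvalue counts equal one, and $T\Delta\ge1/\Delta$. ∎

## Appendix C. Additional Remarks on Information Gain

Let the contexts be uniform on $\{\pm1\}^d$ with $d\asymp T^{\tau_1}$, and let $h(t)=e^{t-1}$. On the cube, this inner-product kernel is also a Gaussian kernel.

On the event $\mathcal E$ of Appendix A.4 with $n=T$, the matrix $\Gamma_{L+1}$ has unit diagonal and off-diagonal entries $o(1/T)$. Hence $G_T\succeq a_{L+1}\Gamma_{L+1}\succeq cI$. For every regularization level $\lambda>0$,
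$$\lambda+\log\det(I+G_T/\lambda)\ \ge\ \lambda+\operatorname{tr}\big(G_T(G_T+\lambda I)^{-1}\big)\ \ge\ \lambda+\frac{cT}{c+\lambda}\ \ge\ c'\sqrt T.$$
Consider a regret bound of the form $\sqrt{T(\lambda+\mathcal C_\lambda)}$, where $\mathcal C_\lambda$ is the information gain or the ridge effective dimension. Such a bound is $\Omega(T^{3/4})$ here, even when evaluated on the realized contexts with the best $\lambda$. By Corollary 4.9, the minimax regret is polynomially smaller unless $1/\tau_1$ is an even integer.
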